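# APPROXIMATION THRESHOLDS FOR THE JOINT SPECTRAL RADIUS OF NONNEGATIVE MATRICES WITH COUPLED COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint column radius of Blondel and Nesterov is a polynomial-time upper bound for the joint spectral radius of a set of nonnegative matrices. It is exact when the columns vary independently. We study how much accuracy must be lost when they do not. Suppose that the columns are split into independent blocks, each with at most $b$ columns and at most $k$ listed variants, where $b,k\ge2$. The joint column radius is then within a factor $p=\min\{b,k\}$ of the exact value. We prove that, unless P = NP, no polynomial-time algorithm achieves the factor $b-\epsilon$ when $k$ is a sufficiently large constant, or the factor $k-\epsilon$ when $b$ is a sufficiently large constant. For all $b$ and $k$, the same assumption gives a lower bound of order $p/\log p$. We also consider the largest spectral radius in the convex hull of $m$ listed nonnegative matrices, which the joint column radius gives within a factor $m$. This factor can be reduced to $O(m/\log m)$. Under the randomized exponential time hypothesis, it cannot be reduced to $m/(\log m)^{2+\epsilon}$.

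**Key words.** joint spectral radius, joint column radius, nonnegative matrices, hardness of approximation, matrix polytopes, Leontief model

**AMS subject classifications.** 15A18, 15B48, 68Q17, 93D09

## 1. Introduction

Let $\mathcal M$ be a finite set of nonnegative $n\times n$ matrices, and consider the switching system

$$x_t=A_tx_{t-1},\qquad A_t\in\mathcal M. \tag{1.1}$$

The fastest exponential growth of its trajectories is measured by the *joint spectral radius* (JSR) of Rota and Strang [21],

$$\rho(\mathcal M)=\lim_{t\to\infty}\ \max_{A_1,\dots,A_t\in\mathcal M}\|A_t\cdots A_1\|^{1/t}. \tag{1.2}$$

Unless P = NP, the JSR cannot be approximated to relative accuracy $\epsilon$ in time polynomial in the input size and in $1/\epsilon$ [23]. Coarser approximations are available when the $m$ matrices of $\mathcal M$ are listed one by one. For each fixed $j$, the factors $m^{1/j}$ and $n^{1/j}$ can be achieved in polynomial time [3, 8, 20]. However, a system with many independent sources of uncertainty has exponentially many matrices, and these methods then take exponential time.

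Blondel and Nesterov [4] introduced a bound that remains tractable for such systems. Their *joint column radius* (JCR) is

$$\sigma(\mathcal M)=\inf_{u>0}\ \max_{A\in\mathcal M}\ \max_{1\le i\le n}\frac{\langle Ae_i,u\rangle}{u_i}. \tag{1.3}$$

It depends only on the sets of possible columns, and it is found by convex optimization. They proved that it exceeds the JSR by a factor of at most $\min\{n,m\}$, and that it equals the JSR if each column is chosen independently of the others. Later work produced efficient algorithms for the independent case [6, 18] and further classes for which one matrix attains the JSR [15].

In this paper we ask whether any polynomial-time method does better than the JCR once the columns are coupled. Let the columns be chosen in independent blocks, each with at most $b$ columns and at most $k$ variants. The argument of [4] gives the factor $\min\{b,k\}$. Our main result is that each term of this minimum is exactly the threshold of NP-hardness as the other parameter tends to infinity. For example, if the columns are coupled in pairs and the number of variants is unrestricted, the JCR is within a factor 2, and every smaller factor is NP-hard. When $b=k=p$, we prove that at most a factor $O(\log p)$ can be gained, unless P = NP. These reductions start from known gap problems [5, 13]. The JSR is a rate per step, so the task is to make the system lose the whole factor at almost every step.

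The JCR is also presented in [4] as a relaxation of the problem of maximizing the spectral radius over the convex hull of $\mathcal M$. Exact stability questions for matrix polytopes are NP-hard [9, 24], but we know of no earlier lower bound on the approximation factor that grows with $m$. We show that the factor $m$ of [4] is optimal for this problem up to a power of $\log m$, assuming the randomized exponential time hypothesis. This contrasts with the factor $m^{1/j}$ available for the JSR of the same matrices.

Section 2 defines the block model and gives the upper bound. The two exact thresholds are proved in section 3, and the case $b=k$ is treated in section 4. Section 5 deals with convex hulls. Section 6 draws some consequences for the models considered in [4].

**Notation.** We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, $1_S$ for the indicator of a set $S$, and $\Delta_m$ for the standard simplex. Further, $[m]=\{1,\dots,m\}$, $Z_q$ is the group of integers modulo $q$, and $\log$ has base 2. We put

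$$\rho_0(\mathcal M)=\max_{A\in\mathcal M}\rho(A),\qquad \hat\rho(\mathcal M)=\max_{A\in\operatorname{Conv}\mathcal M}\rho(A).$$

An algorithm approximates a quantity $f$ *within a factor* $\alpha$ if it returns a number in $[f/\alpha,f]$. By transposition, all statements about columns also hold for rows.

## 2. Sets with independent blocks of columns

Let $[n]$ be partitioned into *blocks* $I$. For each block, let $Q_I$ be a nonempty list of nonnegative rational $n\times|I|$ matrices, called its *variants*. These data define the set

$$\mathcal M=\{A:\ \text{for each block } I,\text{ the columns of } A \text{ indexed by } I \text{ form a matrix of } Q_I\}. \tag{2.1}$$

The input to an algorithm consists of the partition and the lists. We denote by $\mathcal P(b,k)$ the class of inputs with $|I|\le b$ and $|Q_I|\le k$ for all $I$. Independent columns correspond to $b=1$. An arbitrary list of matrices corresponds to a single block.

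We use two results of [4]. For every finite set of nonnegative matrices,

$$\rho_0(\mathcal M)\le\hat\rho(\mathcal M)\le\rho(\mathcal M)\le\sigma(\mathcal M), \tag{2.2}$$

and $\hat\rho(\mathcal M)=\sigma(\mathcal M)$ if the columns are independent. The averaging argument of [4] extends directly to blocks.

**THEOREM 1.** *If $\mathcal M\in\mathcal P(b,k)$ and $p=\min\{b,k\}$, then*

$$\frac1p\,\sigma(\mathcal M)\le\hat\rho(\mathcal M)\le\rho(\mathcal M)\le\sigma(\mathcal M).$$

*Proof.* Let $\mathcal M'$ be obtained by letting each column range independently over its possible values in $\mathcal M$. Then $\sigma(\mathcal M)=\sigma(\mathcal M')=\rho(A_*)$ for some $A_*\in\operatorname{Conv}\mathcal M'$.

Fix a block $I$. Each column of $A_*$ in this block is the corresponding column of some matrix in $\operatorname{Conv}Q_I$. The average of these $|I|$ matrices dominates $1/b$ times the block of $A_*$. The average of all variants dominates $1/k$ times that block. Taking the better choice in every block gives a matrix $A\in\operatorname{Conv}\mathcal M$ with $A\ge A_*/p$. Hence $\rho(A)\ge\sigma(\mathcal M)/p$. □

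The JCR can be computed from the lists in polynomial time to any prescribed relative accuracy, for instance by bisection and linear programming. Thus $\rho$ and $\hat\rho$ can be approximated on $\mathcal P(b,k)$ within every factor larger than $p$.

We say that the factor $\alpha\ge1$ is *hard* for a class if it is NP-hard, given $\mathcal M$ in the class and a rational $s>0$, to distinguish between

$$\rho_0(\mathcal M)>\alpha s\qquad\text{and}\qquad\rho(\mathcal M)\le s. \tag{2.3}$$

By (2.2), it is then NP-hard to approximate any of $\rho_0$, $\hat\rho$ and $\rho$ within $\alpha$. Our reductions produce a constant ratio strictly larger than $\alpha$, so that $s$ can always be taken rational.

For one kind of set the three quantities coincide. Call the set (2.1) *cyclic* if $[n]$ is a disjoint union of layers $L_1,\dots,L_\ell$ with the following properties:

- each block lies in one layer;
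- for $t<\ell$, all possible columns indexed by $L_t$ are supported in $L_{t+1}$;
- all possible columns indexed by $L_\ell$ are multiples of one nonzero vector $\nu\ge0$ supported in $L_1$.

For $A\in\mathcal M$ we then have $A^\ell\nu=\omega(A)\nu$ with some $\omega(A)\ge0$. Put $\omega(\mathcal M)=\max_{A\in\mathcal M}\omega(A)$.

**LEMMA 1.** *For a cyclic set, $\rho_0(\mathcal M)=\rho(\mathcal M)=\omega(\mathcal M)^{1/\ell}$.*

*Proof.* Clearly $\rho(A)^\ell\ge\omega(A)$. Given $A_1,\dots,A_\ell\in\mathcal M$, let $A$ take its columns in $L_t$ from $A_t$. Then $A\in\mathcal M$ and $A_\ell\cdots A_1\nu=\omega(A)\nu$. Every coordinate vector is mapped to a multiple of $\nu$ after at most $\ell$ steps. Therefore all products of length $j\ge2\ell$ have norm at most $C\,\omega(\mathcal M)^{\lfloor j/\ell\rfloor-1}$, with $C$ independent of $j$. □

*Example 1.* Let $(V,E)$ be a graph without isolated vertices, with degrees $d_v$ and Laplacian $\Lambda$. Take two layers, each a copy of $V\times\{\pm1\}$, with blocks $\{v\}\times\{\pm1\}$. A variant keeps one of the two columns of its block and sets the other to zero.

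Let $\nu(v,a)=d_v/(4|E|)$. A kept column of the second layer equals $\nu$. A kept column $(v,a)$ of the first layer has the entry $1/2$ at $(v,a)$ and the entry $1/(2d_v)$ at $(w,-a)$ for each neighbor $w$ of $v$. If $x,y\in\{\pm1\}^V$ describe the kept columns in the two layers, then

$$\omega(A)=\frac14+\frac{\langle x,\Lambda y\rangle}{16|E|}.$$

Since $\Lambda$ is positive semidefinite, the maximum is attained with $x=y$. By Lemma 1,

$$\rho(\mathcal M)=\tfrac12\sqrt{1+\operatorname{maxcut}(V,E)/|E|}.$$

The maximum cut has no polynomial-time approximation scheme unless P = NP [10]. Hence the same holds for the JSR on $\mathcal P(2,2)$.

## 3. The two exact thresholds

A *game* with $\ell$ players over $Z_q$ consists of disjoint sets of variables $V_1,\dots,V_\ell$, with union $V$, and a list $\mathcal C$ of $N$ constraints. A constraint $c$ has one variable $y_j(c)\in V_j$ for each $j$, and a set $W(c)\subset Z_q^\ell$ of accepted tuples. The *value* of the game is the largest fraction of constraints satisfied by an assignment $V\to Z_q$.

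We use the following theorem of Chan [5, Theorem 1.1]. Let $\ell\ge3$, and let $H$ be a proper subgroup of $Z_q^\ell$ such that any two coordinates of a random element of $H$ are independent and uniform. Consider games in which every $W(c)$ is a coset of $H$. For every small $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $|H|q^{-\ell}+\delta$. The instances of [5] are $\ell$-partite, as here. Their weights can be replaced by repetitions at an arbitrarily small cost in $\delta$.

Take $r\ge3$ and $\ell=r(r+1)/2$. As in the graph test of Samorodnitsky and Trevisan [22], let $H$ consist of the tuples formed by $a_1,\dots,a_r\in Z_q$ and all sums $a_i+a_j$ with $i<j$. This subgroup has the required property, and $|H|=q^r$. Consequently, for games with $|W(c)|=q^r$, it is NP-hard to distinguish between

$$\text{value}\ge1-\delta\qquad\text{and}\qquad\text{value}\le2q^{r-\ell}. \tag{3.1}$$

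We first show that, in the second case, even a weak correlation with an accepted tuple is rare.

**LEMMA 2.** *Let the value be at most $2q^{r-\ell}$, let $0<\eta\le1$, and let $P_y$, $y\in V$, be probability distributions on $Z_q$. Call a constraint $c$ exceptional if*

$$\frac1\ell\sum_{j=1}^\ell P_{y_j(c)}(w_j)\ge\frac1q+\eta\qquad\text{for some } w\in W(c).$$

*Then the fraction of exceptional constraints is at most $\tau=2q^re^{-\eta^2\ell/4}$.*

*Proof.* Put $s=\eta/(2q)$. Independently for each variable $y$, assign the value $a$ with probability $(1-s)/q+sP_y(a)$. Let $c$ be exceptional, with witness $w$. Its variables are distinct, so they receive the tuple $w$ with probability

$$q^{-\ell}\prod_{j=1}^\ell(1+z_j),\qquad z_j=s\big(qP_{y_j(c)}(w_j)-1\big).$$

Here $|z_j|\le\eta/2$ and $\sum_jz_j\ge\eta^2\ell/2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the probability is at least $q^{-\ell}e^{\eta^2\ell/4}$. The expected fraction of satisfied constraints is at most $2q^{r-\ell}$, and the claim follows. □

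The next construction uses the standard game in which one player names an accepted tuple and another is asked for one of its coordinates. Two-player games with soundness close to the reciprocal of the smaller alphabet size appear in [5, 14]. Giving each player a time step would yield only the factor $\sqrt b$. We therefore let each block act both as the variable player in one round and as the constraint player in the next.

**THEOREM 2.** *For every $b\ge2$ and $\epsilon\in(0,1)$ there is a constant $k$ such that the factor $b-\epsilon$ is hard for $\mathcal P(b,k)$. This holds even for matrices with entries 0 and 1.*

*Proof.* Take a game as in (3.1) with $q=b$. The indices of our matrices are the triples $(y,c,a)\in V\times\mathcal C\times Z_b$. The variable $y$ need not occur in $c$. For $c\in\mathcal C$ and $w\in W(c)$, let $g_{c,w}$ be the uniform probability vector on the $\ell N$ indices

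$$(y_j(c),\,c',\,w_j),\qquad j\in[\ell],\quad c'\in\mathcal C.$$

The block $(y,c)$ consists of the $b$ columns $(y,c,a)$. It has one variant for each pair $(a^*,w)\in Z_b\times W(c)$. In this variant, the column $(y,c,a^*)$ equals $g_{c,w}$ and the other columns vanish. Thus $k=b^{r+1}$. All entries are $0$ or $1/(\ell N)$, so a common rescaling makes them $0$ or $1$.

A matrix $A\in\mathcal M$ is described by its choices $a^*(y,c)$ and $w^*(y,c)$. It satisfies

$$Ag_{c,w}=\frac1{\ell N}\sum_{c'\in\mathcal C}\ \sum_{j:\ a^*(y_j(c),c')=w_j} g_{c',\,w^*(y_j(c),c')}. \tag{3.2}$$

Suppose first that an assignment $f$ satisfies a set $\mathcal C_0$ of at least $(1-\delta)N$ constraints. For $c\in\mathcal C_0$, let $f(c)$ be the tuple that $f$ gives to $c$. Choose $a^*(y,c)=f(y)$ in all blocks, and $w^*(y,c)=f(c)$ whenever $c\in\mathcal C_0$. Put $x=\sum_{c\in\mathcal C_0}g_{c,f(c)}$. By (3.2), $Ag_{c,f(c)}\ge x/N$ for each $c\in\mathcal C_0$. Hence $Ax\ge(1-\delta)x$, and

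$$\rho_0(\mathcal M)\ge1-\delta. \tag{3.3}$$

Suppose now that the value is at most $2b^{r-\ell}$. Fix $\eta\in(0,1]$, and let $\tau$ be as in Lemma 2. For $A\in\mathcal M$, let $P_y$ be the distribution of $a^*(y,c')$ for a uniform $c'\in\mathcal C$. By (3.2),

$$\|Ag_{c,w}\|_1=\frac1\ell\sum_{j=1}^\ell P_{y_j(c)}(w_j). \tag{3.4}$$

This number is always at most 1. It is at most $1/b+\eta$ unless $c$ belongs to a set of at most $\tau N$ exceptional constraints, which depends on $A$.

Consider a trajectory (1.1) with $x_0\ge0$, put $s_t=\|x_t\|_1$, and let $t\ge2$. Every nonzero column is one of the vectors $g_{c,w}$. Thus $x_{t-1}$ is a nonnegative combination of these vectors, with coefficients summing to $s_{t-1}$. Applying (3.2) to $A_t$ represents $x_t$ as another such combination. Its coefficients sum to $s_t$, and those belonging to any one constraint sum to at most $s_{t-1}/N$.

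In particular, the constraints exceptional for $A_{t+1}$ carry a total coefficient of at most $\tau s_{t-1}$. It follows from (3.4) that

$$s_{t+1}\le\Big(\frac1b+\eta\Big)s_t+\tau s_{t-1}.$$

The number $\lambda=1/b+\eta+\sqrt\tau$ satisfies $\lambda^2\ge(1/b+\eta)\lambda+\tau$. By induction, $s_t\le C\lambda^ts_0$ with $C$ independent of the trajectory. Therefore

$$\rho(\mathcal M)\le\frac1b+\eta+\sqrt\tau. \tag{3.5}$$

For fixed $\eta$ we have $\tau\to0$ as $r\to\infty$, because $\ell$ is quadratic in $r$. Choose $\delta$ and $\eta$ small, and then $r$ large. The ratio of the bounds (3.3) and (3.5) then exceeds $b-\epsilon$. These parameters are constants, so the reduction takes polynomial time. □

For the other threshold, the system reads the variables of a constraint one at a time and stores the answers in its index. To keep the blocks bounded, we use the familiar replacement of a variable by copies joined in an expander (see, e.g., [7, 16]). For each $\lambda>0$ there is a degree $d$ with the following property. On any number of vertices, one can construct in polynomial time a $d$-regular multigraph whose normalized adjacency matrix has norm at most $\lambda$ on the vectors with zero sum.

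**THEOREM 3.** *For every $k\ge2$ and $\epsilon\in(0,1)$ there is a constant $b$ such that the factor $k-\epsilon$ is hard for $\mathcal P(b,k)$. This holds even for matrices with entries 0 and 1.*

*Proof.* Take a game as in (3.1) with $q=k$ and $\delta\le1/2$. Choose $\lambda$ so that $\ell\lambda\sqrt k\le k^{r-\ell}$. For each $y\in V_t$, put such a multigraph on the set $O(y)=\{c:y_t(c)=y\}$. Let $\Gamma_t(c,j)$, $j\in[d]$, be the neighbors of $c$ in $O(y_t(c))$.

The layer $L_t$ consists of the tuples

$$(t,c,j,a_1,\dots,a_{t-1}),\qquad c\in\mathcal C,\quad j\in[d],\quad a_1,\dots,a_{t-1}\in Z_k.$$

Such a tuple belongs to the block $(t,\Gamma_t(c,j))$. By regularity, each block has at most $b=dk^{\ell-1}$ columns. Put $\nu=1_{L_1}$.

The variants of a block are indexed by $a\in Z_k$. For $t<\ell$, the column of the above tuple in variant $a$ is the indicator of

$$\{(t+1,c,j',a_1,\dots,a_{t-1},a):\ j'\in[d]\}.$$

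For $t=\ell$, it is $\nu$ if $(a_1,\dots,a_{\ell-1},a)\in W(c)$, and zero otherwise. This defines a cyclic set.

Fix $A\in\mathcal M$. Let $P_{t,c}$ be the distribution of the variant chosen in the block $(t,\Gamma_t(c,j))$ for a uniform $j$. Counting paths gives

$$\frac{\omega(A)}{Nd^\ell}=\frac1N\sum_{c\in\mathcal C}\ \sum_{w\in W(c)}\ \prod_{t=1}^\ell P_{t,c}(w_t). \tag{3.6}$$

If an assignment $f$ satisfies at least half of the constraints, choose the variant $f(y_t(c))$ in the block $(t,c)$. Then (3.6) is at least $1/2$.

Suppose instead that the value is at most $2k^{r-\ell}$. For $y\in V_t$, let $\bar P_y$ be the distribution of the variant chosen in the block $(t,c)$ for a uniform $c\in O(y)$. Apply the eigenvalue bound to the indicator of each variant, and sum over the variants. This shows that the mean of $\|P_{t,c}-\bar P_y\|_2^2$ over $c\in O(y)$ is at most $\lambda^2$. Hence the mean of $\|P_{t,c}-\bar P_y\|_1$ is at most $\lambda\sqrt k$.

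Replacing every $P_{t,c}$ by $\bar P_{y_t(c)}$ therefore changes (3.6) by at most $\ell\lambda\sqrt k$. After this replacement, the right-hand side is the expected fraction of constraints satisfied by a random assignment. Thus (3.6) is at most $3k^{r-\ell}$.

By Lemma 1, the ratio between the two cases is at least $k\,(6k^r)^{-1/\ell}$. This tends to $k$ as $r\to\infty$. □

## 4. Blocks with equally many columns and variants

In Theorems 2 and 3, one parameter is much larger than the other. We now treat $b=k=p$ by iterating the test of Khot, Kindler, Mossel and O'Donnell [12]. Two published results are needed.

A *unique game* is a bipartite multigraph on $U\cup V$, without isolated vertices, in which each edge $(u,v,\pi)$ carries a permutation $\pi$ of $[R]$. A labeling $\chi:U\cup V\to[R]$ satisfies the edge if $\chi(v)=\pi(\chi(u))$. The value is the largest fraction of satisfied edges. The 2-to-2 games theorem, whose proof was completed in [13], implies the following (see also [2]). For every small $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1/3$ from value at most $\delta$.

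For $0<\theta<1$, a *noisy copy* of $y\in Z_p^R$ is obtained by keeping each coordinate with probability $\theta$ and otherwise resampling it uniformly. Let $T_\theta$ be the corresponding averaging operator. It is positive semidefinite. In this section, inner products and norms are taken with respect to probability measures.

For $h:Z_p^R\to[0,1]$, let $\operatorname{Inf}_i^{\le d}(h)$ be the sum of $|\hat h(\xi)|^2$ over the Fourier indices $\xi$ with $\xi_i\ne0$ and at most $d$ nonzero coordinates. These influences are convex in $h$. Each is at most 1, and their sum is at most $d$. Mossel, O'Donnell and Oleszkiewicz [17, Theorem 4.4] proved that for all $p,\theta$ and $\tau>0$ there are $d$ and $\kappa>0$, independent of $R$, such that

$$\max_i\operatorname{Inf}_i^{\le d}(h)\le\kappa\quad\Longrightarrow\quad\langle h,T_\theta h\rangle\le(\mathbb Eh)^{2/(1+\theta)}+\tau. \tag{4.1}$$

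We have replaced the Gaussian noise stability in their statement by its usual hypercontractive upper bound.

Put $\theta=1/(1+\lceil\log p\rceil)$. Given a unique game, define a Markov chain on $\Omega=V\times Z_p^R$. One step from $(v,x)$ is as follows:

1. Choose a random edge $(u,v,\pi)$ at $v$, and put $y=x\circ\pi$.
2. Take a noisy copy $y'$ of $y$.
3. Choose a random edge $(u,v',\pi')$ at $u$, and move to $(v',\,y'\circ\pi'^{-1})$.

The chain is reversible for the measure $\nu$ under which $v$ is the endpoint of a uniform edge and $x$ is uniform. Let $B$ be its transition operator on $L^2(\nu)$. For a function $f$ on $\Omega$, let $f_u(y)$ be the mean of $f(v,y\circ\pi^{-1})$ over the edges at $u$. Then

$$\langle f,Bg\rangle=\mathbb E_u\langle f_u,T_\theta g_u\rangle,$$

where $u$ is the endpoint of a uniform edge. Consequently $N_u(f)=\langle f_u,T_\theta f_u\rangle^{1/2}$ and $\|f\|_B=\langle f,Bf\rangle^{1/2}$ are seminorms.

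The blocks will be the sets $\{(v,x+a\mathbf 1):a\in Z_p\}$. A *transversal* is a subset of $\Omega$ containing exactly one point of each block.

**LEMMA 3.** *For every $p\ge2$ and $\tau>0$ there is a $\delta>0$, independent of $R$, with the following property. If the unique game has value at most $\delta$, and $f:\Omega\to[0,1]$ vanishes outside a transversal, then*

$$\|f\|_B\le\frac8{\sqrt p}\,\|f\|_2+\sqrt{2\tau}.$$

*Proof.* Take $d$ and $\kappa$ from (4.1), and let $\delta\le\tau\kappa^2/(4d)$. Fix $F\subset\Omega$, and call $u$ *bad* if $(1_F)_u$ has an influence larger than $\kappa$.

Label each bad $u$ by such a coordinate $i$. By convexity, at least a fraction $\kappa/2$ of the edges $(u,v,\pi)$ at $u$ satisfy $\operatorname{Inf}_{\pi(i)}^{\le d}(1_F(v,\cdot))\ge\kappa/2$. For each $v$, at most $2d/\kappa$ coordinates have influence at least $\kappa/2$. Label $v$ by a random one of them, if there is any. The expected fraction of satisfied edges is at least $\Pr(u\text{ is bad})\,\kappa^2/(4d)$. Hence $\Pr(u\text{ is bad})\le\tau$.

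Together with (4.1), this gives

$$N_u(1_F)\le\big(\mathbb E(1_F)_u\big)^{1/(1+\theta)}+\zeta_u(F),\qquad \mathbb E_u\,\zeta_u(F)^2\le2\tau, \tag{4.2}$$

where $\zeta_u(F)=1$ for bad $u$ and $\zeta_u(F)=\sqrt\tau$ otherwise.

Now write $f=\int_0^11_{F_s}\,ds$ with $F_s=\{f>s\}$. Put $m_u^2=\mathbb E(f^2)_u$, so that $\mathbb E_um_u^2=\|f\|_2^2$. Since $F_s$ lies in a transversal, $\mathbb E(1_{F_s})_u\le\min\{1/p,\,m_u^2/s^2\}$. Splitting the following integral at $s=m_u\sqrt p$, we find

$$\int_0^\infty\min\Big\{\frac1p,\frac{m_u^2}{s^2}\Big\}^{1/(1+\theta)}ds=\frac2{1-\theta}\,p^{\frac12-\frac1{1+\theta}}\,m_u\le\frac{8m_u}{\sqrt p},$$

because $\theta\le1/2$ and $p^\theta\le2$. Thus

$$N_u(f)\le\frac{8m_u}{\sqrt p}+\int_0^1\zeta_u(F_s)\,ds.$$

Take the $L^2$ norm in $u$ and use (4.2). □

**THEOREM 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $p$, the factor $cp/\log p$ is hard for $\mathcal P(p,p)$.*

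*Proof.* Take $\ell$ layers, each a copy of $\Omega$ with the blocks described above. A variant keeps one column of its block and sets the others to zero. In $L_t$ with $t<\ell$, a kept column is the transition distribution of the chain, placed in $L_{t+1}$. In $L_\ell$, a kept column is $\nu$, placed in $L_1$.

This is a cyclic set in $\mathcal P(p,p)$. A matrix $A$ corresponds to transversals $S_1,\dots,S_\ell$, and

$$\omega(A)=\Pr(X_1\in S_1,\dots,X_\ell\in S_\ell),$$

where $X_1,X_2,\dots$ is the stationary chain.

Suppose that a labeling $\chi$ satisfies at least a third of the edges. Take $S_t=\{(v,x):x_{\chi(v)}=0\}$ for all $t$. The chain starts in this set with probability $1/p$. It stays there if all the edges used are satisfied and the noise always keeps the coordinate $\chi(u)$.

Define $P:L^2(V)\to L^2(U)$ by $(Pf)(u)=\mathbb E[1_{\text{satisfied}}\,f(v)\mid u]$. By the spectral theorem and Jensen's inequality, the probability that all the edges used are satisfied is

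$$\langle1,(P^*P)^{\ell-1}1\rangle\ge\|P1\|_2^{2(\ell-1)}\ge9^{-(\ell-1)}.$$

Hence

$$\omega(\mathcal M)\ge\frac1p\Big(\frac\theta9\Big)^{\ell-1}. \tag{4.3}$$

Suppose instead that the value is at most the $\delta$ of Lemma 3. Put $f_1=1_{S_1}$ and $f_{t+1}=1_{S_{t+1}}Bf_t$. These functions take values in $[0,1]$, and by reversibility $\omega(A)=\mathbb Ef_\ell\le\|f_\ell\|_2$. Since $\|f_t\|_B\le1$, Lemma 3 gives

$$\|f_{t+1}\|_2^2=\langle f_{t+1},Bf_t\rangle\le\|f_{t+1}\|_B\|f_t\|_B\le\frac{64}p\|f_{t+1}\|_2\|f_t\|_2+2\sqrt{2\tau}.$$

Thus $\|f_{t+1}\|_2\le(64/p)\|f_t\|_2+(8\tau)^{1/4}$. If $\tau$ is small enough in terms of $p$ and $\ell$, we obtain

$$\omega(\mathcal M)\le2\Big(\frac{64}p\Big)^{\ell-1}. \tag{4.4}$$

The $\ell$th root of the ratio of (4.3) to (4.4) tends to $\theta p/576$ as $\ell\to\infty$. Choose $\ell$ so that it exceeds $\theta p/600$. Then choose $\tau$, $\delta$ and $R$, in this order. All are constants, so the reduction is polynomial. Lemma 1 completes the proof. □

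The classes $\mathcal P(b,k)$ increase with both parameters. Theorems 1–4 therefore combine as follows.

**COROLLARY 1.** *For $b,k\ge2$, let $\alpha(b,k)$ be the infimum of the factors within which the JSR can be approximated on $\mathcal P(b,k)$ in polynomial time, and let $p=\min\{b,k\}$. If* P $\ne$ NP*, then*

$$\lim_{k\to\infty}\alpha(b,k)=b,\qquad\lim_{b\to\infty}\alpha(b,k)=k,\qquad\frac{cp}{\log p}\le\alpha(b,k)\le p,$$

*with an absolute constant $c>0$. The same holds for $\hat\rho$ in place of the JSR.*

## 5. The convex hull of a list of matrices

Let now $\mathcal M=\{A_1,\dots,A_m\}$ be an explicit list of nonnegative rational matrices, and write $A(\lambda)=\sum_a\lambda_aA_a$ for $\lambda\in\Delta_m$. The JCR gives $\hat\rho(\mathcal M)$ within a factor $m$, whatever the dimension. We look for the best guarantee that depends only on $m$.

Our lower bound assumes the *randomized exponential time hypothesis*. By the sparsification lemma [11], this hypothesis implies that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$.

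We also use Dinur's PCP theorem with almost linear size [7]. It provides a constant $\eta>0$ and a polynomial-time map from a formula with $s$ clauses to a 3-CNF formula $\Phi$ with at most $v=s(\log s)^{O(1)}$ variables and clauses. If the original formula is satisfiable, so is $\Phi$. Otherwise every assignment violates at least a fraction $\eta$ of the clauses of $\Phi$. In the latter case we call $\Phi$ *far from satisfiable*.

Fix $\gamma\in(0,1/4)$, assume that $v$ is large, and set

$$K=\lceil v^\gamma\rceil,\qquad\beta=\lceil v/K\rceil,\qquad\mu=\lceil v^{1-2\gamma}\rceil,\qquad m=2^\mu,$$

$$J=K^3\mu,\qquad g=\lceil\eta^{-1}\ln(20J)\rceil,\qquad R=3g\beta.$$

After adding unused variables, split the variables into $K$ *groups* of size $\beta$.

For each $j\in[J]$, draw $g$ clauses independently and uniformly. The $j$th *window* is the union of the groups that these clauses meet. It contains at most $R$ variables. Let $X_j$ be the set of assignments to this window that satisfy every clause of $\Phi$ lying inside it.

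Next, for all $j\in[J]$, $x\in X_j$ and $e\in[R]$, draw independent uniform *labels* $\varphi(j,x,e)\in[m]$. They play the role of a seeded extractor [19]. Given $\lambda\in\Delta_m$, call the pair $(j,x)$ *heavy* if

$$\prod_{e=1}^R\lambda_{\varphi(j,x,e)}>(8/m)^R.$$

**LEMMA 4.** *If $\Phi$ is far from satisfiable, then with probability at least $4/5$ both of the following hold.*

(a) *Every assignment to all the variables restricts to an element of $X_j$ for fewer than $K^3$ values of $j$.*

(b) *For every $\lambda\in\Delta_m$, there are fewer than $m$ heavy pairs.*

*Proof.* The *type* of a clause is the set of groups that it meets. There are at most $K^3$ types. Given an assignment, let $\mathcal T$ be the set of types of its violated clauses. A random clause has its type in $\mathcal T$ with probability at least $\eta$. If such a clause is drawn for window $j$, then the window contains a violated clause, and the restriction is not in $X_j$.

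Take a union bound over the possible sets $\mathcal T$ and over the sets of $K^3$ windows. It shows that (a) fails with probability at most

$$\big(2J(1-\eta)^g\big)^{K^3}\le1/10.$$

For (b), fix the windows and put $n_a=\lceil m\lambda_a\rceil$. These nonnegative integers sum to at most $2m$, so there are at most $\binom{3m}m\le8^m$ possible vectors $(n_a)$. A heavy pair satisfies $\prod_en_{\varphi(j,x,e)}>8^R$.

For a fixed vector $(n_a)$, this product has expectation at most $2^R$. The inequality therefore holds with probability at most $4^{-R}$, independently for different pairs. There are at most $J2^R$ pairs. Hence (b) fails with probability at most $8^m(J2^{-R})^m$, which is below $1/10$ for large $v$. □

We shall make the windows consistent by storing a short hash of each group. Comparing the parts of an assignment through short messages is an idea from distributed PCPs [1]. Here it is essential that the labels do not depend on the hash function. A satisfying assignment can then pass the tests for all hash functions with the same few labels.

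**THEOREM 5.** *For lists of $m\ge2$ nonnegative rational matrices, $\hat\rho$ can be approximated in polynomial time within a factor $O(m/\log m)$. If the randomized exponential time hypothesis holds, then for no $\epsilon>0$ does a polynomial-time algorithm achieve the factor $m/(\log m)^{2+\epsilon}$ for all large $m$. The lower bound holds even for matrices with entries 0 and 1.*

*Proof.* For the algorithm, split the list into $q=\lceil\log m\rceil$ nonempty parts of size at most $\lceil m/q\rceil$. Let $B_i$ be the average of part $i$. If $\lambda$ gives total weight $w_i$ to part $i$, then $A(\lambda)\le\lceil m/q\rceil\sum_iw_iB_i$. Choose integers $n_i\ge qw_i$ with sum $2q$. Then

$$A(\lambda)\le2\lceil m/q\rceil\sum_{i=1}^q\frac{n_i}{2q}B_i.$$

The sum on the right belongs to $\operatorname{Conv}\mathcal M$. There are at most $8^q\le8m^3$ such sums, and it suffices to approximate their spectral radii.

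For the lower bound, choose $\gamma$ so that $(1-2\gamma)(2+\epsilon)>2$, and draw the windows and labels. If some $X_j$ is empty, then $\Phi$ is unsatisfiable and we stop.

Identify the assignments to a group with the field $\mathbb F$ of order $2^\beta$. For $h,\xi\in\mathbb F$, let $H_h(\xi)$ be the first $3\mu$ bits of $h\xi$. If $\xi\ne\xi'$, then $H_h(\xi)=H_h(\xi')$ for a fraction $m^{-3}$ of all $h$.

We define a directed graph. Its vertices are the tuples $(h,j,e,z,x)$ with

$$h\in\mathbb F,\qquad j\in[J],\qquad e\in[R],\qquad z\in(\{0,1\}^{3\mu})^K,\qquad x\in X_j,$$

such that, for each group $i$ in window $j$, the restriction of $x$ to that group has hash $z_i$ under $H_h$.

The triple $(h,j,e)$ is the layer of the vertex. Order the $L=2^\beta JR$ layers lexicographically, and let the first follow the last. There is an arc from a vertex to a vertex of the next layer whenever two conditions hold: $z$ is unchanged if $h$ is unchanged, and $x$ is unchanged if $(h,j)$ is unchanged.

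Give the vertex $(h,j,e,z,x)$ the label $\varphi(j,x,e)$. In the matrix $A_a$, the column of a vertex with label $a$ is the indicator of its successors. All other columns vanish. The dimension is at most $2^{\beta+3\mu K+R}JR$, so the matrices can be written down in time

$$2^{O(v^{1-\gamma}\log v)}=2^{o(s)}. \tag{5.1}$$

Suppose that $\Phi$ is satisfiable. The restrictions and hashes of a satisfying assignment form a cycle through all the layers. The labels on this cycle do not depend on $h$, so they take at most $JR$ values. If $\lambda$ is uniform on these values, all entries of $A(\lambda)$ along the cycle are at least $1/(JR)$. Hence

$$\hat\rho(\mathcal M)\ge\frac1{JR}. \tag{5.2}$$

Suppose that $\Phi$ is far from satisfiable and that the conclusions of Lemma 4 hold. Fix $\lambda\in\Delta_m$. Let $\Xi\subset\mathbb F$ consist of the restrictions to single groups of all $x$ occurring in heavy pairs. By (b), $|\Xi|\le Km$. Thus $H_h$ is injective on $\Xi$ except for a fraction at most $K^2/m\le1/\mu$ of all $h$.

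Consider a walk with $L$ arcs that starts in the first layer. For each $h$, it specifies a vector $z^h$ and assignments $x^h_1,\dots,x^h_J$. The product of the entries of $A(\lambda)$ along the walk is

$$\prod_{h\in\mathbb F}\ \prod_{j=1}^J\ \prod_{e=1}^R\lambda_{\varphi(j,x_j^h,e)}. \tag{5.3}$$

Let $H_h$ be injective on $\Xi$. If two heavy pairs $(j,x_j^h)$ share the group $i$, their restrictions to it both have hash $z_i^h$, and so they coincide. Thus the heavy pairs for this $h$ come from one assignment to all the variables. By (a), there are fewer than $K^3=J/\mu$ of them.

Altogether, at most a fraction $2/\mu$ of the indices $(h,j)$ give heavy pairs. For these we bound the inner product over $e$ in (5.3) by 1. Since $m^{2/\mu}=4$, the whole product is at most

$$(8/m)^{L(1-2/\mu)}\le(32/m)^L.$$

The number of such walks from a given vertex is at most $(2^{3\mu K+JR})^{2^\beta}\le4^L$. In this count, the choice of the final vertex takes the place of the choice of the initial one. Hence the diagonal block of $A(\lambda)^L$ belonging to the first layer has column sums at most $(128/m)^L$. The matrix $A(\lambda)$ is block cyclic, so this block has spectral radius $\rho(A(\lambda))^L$. We conclude that

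$$\hat\rho(\mathcal M)\le\frac{128}m. \tag{5.4}$$

Finally, $JR=O(v^2\log v)=o(\mu^{2+\epsilon})$. For large $v$, the ratio of (5.2) to (5.4) therefore exceeds $m/(\log m)^{2+\epsilon}$. By (5.1), a polynomial-time algorithm with this factor would decide satisfiability in time $2^{o(s)}$, with error probability at most $1/5$. □

Two gaps remain. We do not know whether the logarithm in Theorem 4 is necessary. In Theorem 5, we have located the optimal power of $\log m$ only between 1 and 2.

## 6. Applications

We return to two models discussed in [4].

**6.1. Leontief model with linked industries.** In [4], the robustness of an input-output economy is measured by the JSR of its possible consumption matrices. The data of different industries are assumed to vary independently, which makes the JSR computable.

Suppose instead that the industries form sectors of at most $b\ge2$ members, and that a list of joint scenarios is given for each sector. The JCR ignores the links inside the sectors. By Theorem 1, it establishes $\rho(\mathcal M)<1$ when $\sigma(\mathcal M)<1$, and refutes this inequality when $\sigma(\mathcal M)\ge b$. By Theorem 2, unless P = NP, no polynomial-time method that uses the links has a smaller worst-case factor over arbitrary lists of scenarios.

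**6.2. Growth with shared design variables.** Let $A,B\ge0$, and let $D(x)$ be the diagonal matrix with diagonal $x$. Blondel and Nesterov showed that the spectral radius of

$$AD(x)+BD(\mathbf 1-x)$$

can be maximized in polynomial time over $x\in\{0,1\}^n$, and the maximum over $[0,1]^n$ is the same. Now require $x$ to be constant on each set of a given partition, as happens when one decision affects several nodes of a network. The Boolean choices form a set (2.1) with two variants per block. For $x\in[0,1]^n$, Theorem 1 gives the factor 2. By Theorem 3, every smaller factor is NP-hard, in both the continuous and the Boolean problem.

The convex hull in this example is a zonotope. More generally, let a compact convex set of nonnegative matrices be symmetric about a matrix $A_0$. Each of its elements is at most $2A_0$, so its JSR lies between $\rho(A_0)$ and $2\rho(A_0)$. Theorem 3 shows that, unless P = NP, this factor 2 cannot be improved in polynomial time, even for zonotopes given by their center and generators.
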